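# Self-concordance and the price of feasibility in primal-dual algorithms for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jansen, Roos, Terlaky and Yoshise left open whether self-concordance can replace a condition of scaled Lipschitz type in the analysis of their primal-dual affine scaling algorithms. We show that it cannot, and that the obstacle is the requirement $f(x)\ge0$. Let the monotone mapping $f$ be $3$-compatible with the logarithmic barrier, and let $\Lambda\ge Cn^3$ measure its scaled Jacobian relative to the accuracy. In the worst case, reducing the complementarity of a central point by a fixed factor takes $\Theta(n\Lambda^{1/3})$ affine scaling iterations with the best step sizes. It takes $\Theta(\sqrt n\,\Lambda^{1/6})$ evaluations for the best algorithm confined to a wide neighborhood with bounded complementarity. For $n=2$ the latter bound holds for every algorithm that evaluates $f$ only at feasible points, even if $f$ is the gradient of a convex function. We find the exact dependence on $\Lambda$ for a whole scale of smoothness conditions, in which only the scaled Lipschitz condition avoids it. Finally, if the slack vector is updated linearly, the affine scaling algorithms are polynomial under self-concordance alone, with $\Lambda$ entering only through an additive doubly logarithmic term.

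## 1 Introduction

The monotone nonlinear complementarity problem asks for $x\ge0$ with $s=f(x)\ge0$ and $x^Ts=0$. It covers the optimality conditions of convex programming as well as many equilibrium models. Polynomial bounds for interior point methods require some control of the nonlinearity of $f$, and two theories provide such control.

The first is the theory of self-concordance. Nesterov and Nemirovskii [13, Chapter 7] proved that a primal path-following method is polynomial if $f$ is compatible with a barrier for its domain. Den Hertog et al. [6] verified a related condition for several classes of convex programs. The iterates of these methods need not satisfy $f(x)\ge0$.

The second theory concerns primal-dual methods that maintain $s=f(x)>0$, or its analogue for convex programs. It goes back to Monteiro and Adler [10]. Its usual hypothesis is the scaled Lipschitz condition of Zhu [18], or a variant of it; see Potra and Ye [15] and Peng et al. [14]. Under such a variant, Jansen, Roos, Terlaky and Yoshise [8] proved polynomiality of a family of affine scaling algorithms in wide neighborhoods. The family comes from [7] and contains the algorithm of Monteiro, Adler and Resende [11]. In [8, Section 5.2] they tried to use self-concordance instead. They bounded the error in the total complementarity, but could not bound the errors in the separate products $x_is_i$.

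In this paper we determine what self-concordance does and does not give for such methods. We consider monotone $C^2$ mappings and a smoothness condition with a parameter $\beta$ and a modulus $\Phi$:

- $\Phi(z)=1$ is the scaled Lipschitz condition.
- $\Phi(z)=z^{1/3}$ covers the compatibility condition of [13] considered in [8].
- $\Phi(z)=z^{1/2}$ is self-concordance of the barrier mappings.

Let $L$ be the logarithm of the required reduction in complementarity, and let $\Lambda$ be the stiffness defined in (5). The stiffness can be exponential in the size of the data. Fix the degree of scaling $r\ge0$ and a wide neighborhood containing the starting point. Put $T=1$ if $r>0$ and $T=L$ if $r=0$. We prove the following results.

1. The algorithms of [8] need $O((1+\beta)\Phi(\Lambda)nTL)$ iterations. For every unbounded $\Phi$ there are problems with $n=2$ and fixed $\beta,L$ on which they need $\Omega(\Phi(\Lambda))$ iterations, whatever the step sizes.

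2. A feasible path-following method needs $O((1+\beta)\sqrt{n\Phi(\Lambda)}\,L)$ iterations. For unbounded $\Phi$, $n=2$ and fixed $\beta,L$, the order $\sqrt{\Phi(\Lambda)}$ is optimal among all algorithms that evaluate $f$ only at feasible points. These may be randomized and may use derivatives of all orders. The same order is optimal among all algorithms that move along feasible line segments.

3. Under the compatibility condition of [13], these lower bounds hold for gradients of strongly convex functions. For general $3$-compatible mappings, fixed $L$ and $\Lambda\ge Cn^3$, the bounds $n\Lambda^{1/3}$ and $\sqrt n\,\Lambda^{1/6}$ are also tight in $n$. The second of these statements concerns algorithms confined to a wide neighborhood with bounded complementarity.

4. If $s$ is updated linearly and the residual $f(x)-s$ enters the next Newton system, then self-concordance suffices. The affine scaling algorithms then return an exactly feasible $\epsilon$-solution in $O((nT+\beta\sqrt n)L+\ln\ln(3\Lambda_0))$ iterations, where $\Lambda_0$ is the stiffness at the starting point.

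Thus, within this scale, the scaled Lipschitz condition is necessary for feasible methods to be independent of the stiffness. We do not treat the nonmonotone mappings of [8], and we do not claim that the dependence on $L$ is tight.

Earlier lower bounds for interior point methods, such as those of Todd and Ye [16], Deza et al. [5] and Allamigeon et al. [1, 3], concern linear programs. They are compatible with weak polynomiality, whereas ours exclude it already in two variables. Counting the segments of a path is the approach of [1, 2, 5]. Revealing a problem to an algorithm piece by piece is the classical technique of Nemirovski and Yudin [12]. The restriction to feasible evaluations also appears in safe optimization [17]. The linear update of the slacks is standard in infeasible interior point methods [4, 9]; our contribution there is the complexity bound for the affine scaling family.

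The paper is organized as follows. Section 2 states the problem and the smoothness condition. Section 3 estimates the effect of one step. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 relates our condition to the known ones.

## 2 Problem statement

Let $f:\mathbb R^n_+\to\mathbb R^n$ be continuous, and of class $C^2$ on the positive orthant. We assume that $f$ is monotone, that is, $h^T\nabla f(x)h\ge0$ for all $x>0$ and all $h$. We consider

$$(CP)\qquad\text{Find }x\ge0\text{ such that }s=f(x)\ge0\text{ and }x^Ts=0 .$$

A point $x$ is *feasible* if $x\ge0$ and $f(x)\ge0$. It is an *$\epsilon$-solution* if also $x^Tf(x)\le\epsilon$.

Products, quotients and powers of vectors are taken componentwise, $X=\mathrm{diag}(x)$, and $e$ is the all-one vector. We write $w=xs$, with extreme components $w_{\min}$ and $w_{\max}$. For $\rho\in(0,1)$ let

$$\mathcal F^0=\{(x,s)>0:\ s=f(x)\},\qquad \mathcal N(\rho)=\{(x,s)\in\mathcal F^0:\ w_{\min}\ge\rho^2w_{\max}\}.$$

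A starting point $(x^0,s^0)\in\mathcal N(\rho)$ is given, and $L=\ln((x^0)^Ts^0/\epsilon)\ge1$. Arithmetic is exact.

**Definition 2.1** ([13]; [8, Definition 5.3]) *Let $\langle h\rangle_x=(h^T\nabla f(x)h\,\|x^{-1}h\|)^{1/3}$. The mapping $f$ is $\beta$-compatible if, for all $x>0$ and all $h,h',k$,*

$$|k^Tf''(x)[h,h']|\le3^{3/2}\beta\,\langle h\rangle_x\langle h'\rangle_x\langle k\rangle_x.\tag{1}$$

For $x>0$ and $\mu>0$ we use a local norm, a dual norm and a local stiffness:

$$\begin{aligned}\|h\|_{x,\mu}^2&=h^T\nabla f(x)h/\mu+\|x^{-1}h\|^2,\\ \|b\|^*_{x,\mu}&=\max\{k^Tb/\mu:\ \|k\|_{x,\mu}\le1\},\\ \Lambda(x,\mu)&=\max\{\|k\|_{x,\mu}^2:\ \|x^{-1}k\|\le1\}.\end{aligned}\tag{2}$$

These definitions give

$$\|b\|^*_{x,\mu}\le\|xb\|/\mu\le\Lambda(x,\mu)^{1/2}\|b\|^*_{x,\mu}.\tag{3}$$

**Definition 2.2** *A modulus is a nondecreasing function $\Phi$ on $[1,\infty)$ such that $\Phi(1)=1$ and $\Phi(z)/\sqrt z$ is nonincreasing. For $k\ne0$ we put*

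$$[k]_{x,\mu}=\|x^{-1}k\|\;\Phi\big(\|k\|_{x,\mu}^2/\|x^{-1}k\|^2\big).$$

As a function of the pair $(\|k\|_{x,\mu},\|x^{-1}k\|)$, this quantity is homogeneous of degree one and nondecreasing in each argument. It is at most $\|k\|_{x,\mu}$, and at most $\Phi(\Lambda(x,\mu))\|x^{-1}k\|$. Also $\Phi(Kz)\le\sqrt K\,\Phi(z)$ for $K\ge1$.

**Condition 2.3** *There are a modulus $\Phi$ and a constant $\beta\ge0$ such that, for all $x>0$, $\mu>0$, $h$ and $k\neq0$,*

$$|k^Tf''(x)[h,h]|\le\beta\mu\,\|h\|_{x,\mu}^2\,[k]_{x,\mu}.\tag{4}$$

The weakest case is $\Phi(z)=\sqrt z$. Proposition 6.1 identifies the three cases named in the introduction. The *stiffness* of the problem is

$$\Lambda=\sup\{\Lambda(x,\epsilon/n):\ (x,s)\in\mathcal F^0,\ x^Ts\le2(x^0)^Ts^0\}.\tag{5}$$

We set $\Phi(\infty)=\sup\Phi$ and $\Lambda_0=\Lambda(x^0,w^0_{\min})$.

## 3 The search mappings and their properties

Let $x,s>0$, where $s$ may differ from $f(x)$, and let $b=f(x)-s$ be the residual. Given a vector $q$ of intended relative decreases of the products $w_i$, define $h$ by

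$$(\nabla f(x)+X^{-1}S)\,h=-b-qs.\tag{6}$$

The matrix has a positive definite symmetric part, so $h$ is unique. Put

$$\xi=x^{-1}h,\qquad \hat s=f(x)+\nabla f(x)h=s(e-q-\xi),\qquad g(h)=f(x+h)-f(x)-\nabla f(x)h .$$

The *feasible* search mapping, used in [8], moves to $(x+h,f(x+h))$. The *relaxed* search mapping moves to $(x+h,\hat s)$, where the new residual is $g(h)$. The new products are

$$(x+h)\hat s=w\,\big(e-q-\xi(q+\xi)\big),\tag{7}$$

$$(x+h)f(x+h)=(x+h)\hat s+(e+\xi)\,x\,g(h).\tag{8}$$

**Lemma 3.1** *If $\mu e\le w\le K\mu e$, then $\|h\|_{x,\mu}\le\|b\|^*_{x,\mu}+K\|q\|$.*

Proof: Multiplying (6) by $h^T$ gives

$$\mu\|h\|_{x,\mu}^2\le h^T\nabla f(x)h+\sum_iw_i\xi_i^2=-h^Tb-\sum_iw_iq_i\xi_i\le\mu\|h\|_{x,\mu}\big(\|b\|^*_{x,\mu}+K\|q\|\big).\qquad∎$$

The next lemma measures the remainder in two ways, and only the first involves the stiffness. The comparison of norms in its proof is the usual one from [13].

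**Lemma 3.2** *Let Condition 2.3 hold. Let $h$ be any vector with $\delta=\|h\|_{x,\mu}\le1/(\beta+2)$, and let $\mu/2\le\mu'\le\mu$. Then $\|x^{-1}h\|\le1/2$, and*

(i) $\|x\,g(h)\|\le4\beta\mu\,\Phi(\Lambda(x,\mu))\,\delta^2$,

(ii) $\|g(h)\|^*_{x+h,\mu'}\le16\beta\delta^2$,

(iii) $\Lambda(x+h,\mu')\le18\,\Lambda(x,\mu)$.

Proof: Clearly $\|x^{-1}h\|\le\delta\le1/2$. Assume $h\neq0$. For $0\le\theta\le1$ let $x_\theta=x+\theta h$ and $n_k(\theta)=\|k\|_{x_\theta,\mu}$.

The form $k^Tf''(x_\theta)[\cdot,\cdot]$ is symmetric and the local norm is Euclidean. Hence (4) implies $|k^Tf''(x_\theta)[h,k]|\le\beta\mu\,n_hn_k^2$. Differentiating (2), we obtain

$$|(n_k^2)'|\le(\beta+2)\,n_h\,n_k^2 .$$

For $k=h$ this gives $n_h(\theta)\le\delta/(1-(\beta+2)\theta\delta/2)$. Inserting this bound and integrating yields

$$n_k(0)/2\le n_k(\theta)\le2n_k(0).\tag{9}$$

Since also $\|x_\theta^{-1}k\|\le2\|x^{-1}k\|$, we have $[k]_{x_\theta,\mu}\le2[k]_{x,\mu}$. Taylor's formula and (4) give

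$$|k^Tg(h)|\le\int_0^1(1-\theta)\,|k^Tf''(x_\theta)[h,h]|\,d\theta\le4\beta\mu\,\delta^2[k]_{x,\mu}.$$

Part (i) follows from $[k]_{x,\mu}\le\Phi(\Lambda(x,\mu))\|x^{-1}k\|$. Part (ii) follows from $[k]_{x,\mu}\le\|k\|_{x,\mu}\le2\|k\|_{x+h,\mu'}$ and $\mu\le2\mu'$. For (iii), use $\|k\|_{x+h,\mu'}^2\le8\|k\|_{x,\mu}^2$ and $\|(x+h)^{-1}k\|\ge\frac23\|x^{-1}k\|$. ∎

## 4 Primal-dual affine scaling algorithms

In this section $C$, $c$ and the constants in $O(\cdot)$ depend only on $r$ and $\rho$. The constant $c$ in the step sizes is taken sufficiently small. Any finite upper bound may be used in place of $\Phi(\Lambda)$.

### 4.1 Development of the algorithms

The affine scaling step of degree $r\ge0$ with step size $\alpha>0$ is given by (6) with

$$q=\alpha\,(w/w_{\max})^r.\tag{10}$$

If $b=0$, then $h$ is the step $\theta\Delta x$ of [8], with $\theta=\alpha\|w^r\|/w_{\max}^r$. The *feasible algorithm* is the algorithm of [8]: it repeats this step with the feasible search mapping until $x^Ts\le\epsilon$. The *relaxed algorithm* is shown in Figure 1. Both use one evaluation of $f$ and $\nabla f$ and one linear system per iteration.

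```
Input
   (x0, s0) in N(rho);  degree of scaling r >= 0;
Parameters
   accuracy eps;  step size alpha;
begin
   x := x0;  s := s0;
   while x's > eps/2 do
      solve (6) with q from (10);
      s := f(x) + Df(x) h;  x := x + h;
   end
   while |x f(x) - xs| <= xs/2 fails in some component do
      solve (6) with q = 0;
      s := f(x) + Df(x) h;  x := x + h;
   end
   s := f(x);
end.
```

Figure 1: Relaxed primal-dual affine scaling algorithm.

### 4.2 Convergence results

We first describe the evolution of the products, following the approach of [7, 8]. Let $K=2\rho^{-2}$.

**Lemma 4.1** *There is a constant $c_1>0$ with the following property. Let $\alpha\le1/(4+4r)$ and $N=\lceil2K^r(L+1)/\alpha\rceil$. Suppose that for $j<J\le N$*

$$w^{j+1}=w^j(e-q^j)\exp(E^j),\qquad\|E^j\|_\infty\le c_1\alpha/T,$$

*where $q^j$ is given by (10) at $w^j$. Then*

(i) $w^j_{\max}\le Kw^j_{\min}$ *for $j\le J$, and even* $w^j_{\max}\le\rho^{-2}w^j_{\min}$ *if $r>0$,*

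(ii) $w^j/2\le w^{j+1}\le w^j$ *for $j<J$,*

(iii) $e^Tw^N\le\epsilon/2$ *if $J=N$.*

Proof: Let $\nu_j=\ln(w^j_{\max}/w^j_{\min})$ and $\bar\nu=2\ln(1/\rho)$, so that $\nu_0\le\bar\nu$. The function $\tau\mapsto\tau(1-\alpha(\tau/w_{\max})^r)$ is increasing on $[0,w_{\max}]$. Therefore

$$\nu_{j+1}\le\nu_j-\alpha\big(1-\exp(-r\nu_j)\big)+2c_1\alpha/T,$$

and the right-hand side is nondecreasing in $\nu_j$.

If $r>0$ and $2c_1\le1-\rho^{2r}$, the inequality $\nu_j\le\bar\nu$ is preserved. If $r=0$, then $\nu_j\le\bar\nu+2Nc_1\alpha/L\le\bar\nu+\ln2$ for small $c_1$. This proves (i).

Consequently $\alpha K^{-r}\le q_i^j\le\alpha$. If $c_1\le K^{-r}/2$, each ratio $w_i^{j+1}/w_i^j$ lies between $1/2$ and $\exp(-\alpha K^{-r}/2)$. This gives (ii) and (iii). ∎

**Theorem 4.2** *Let Condition 2.3 hold with $\Phi(\Lambda)<\infty$. With $\alpha=c/((1+\beta)\Phi(\Lambda)nT)$, the feasible algorithm finds an $\epsilon$-solution in*

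$$O\big((1+\beta)\Phi(\Lambda)\,nTL\big)$$

*iterations. Its iterates lie in $\mathcal N(\rho)$ if $r>0$, and in $\mathcal N(\rho/\sqrt2)$ if $r=0$.*

Proof: We verify the hypothesis of Lemma 4.1 by induction. Suppose that it has held so far and that $x^Ts>\epsilon$. Put $\mu=w_{\min}$. Then $x^Ts\le(x^0)^Ts^0$ and $\mu\ge\epsilon/(Kn)$, so $\Lambda(x,\mu)\le K\Lambda$.

Since $b=0$, Lemma 3.1 gives $\delta=\|h\|_{x,\mu}\le K\sqrt n\,\alpha\le1/(\beta+2)$. By (7), (8) and Lemma 3.2(i), the new products $w^+$ satisfy

$$\Big|\frac{w_i^+}{w_i(1-q_i)}-1\Big|\le2\big(\delta(\alpha+\delta)+6\beta\sqrt K\,\Phi(\Lambda)\delta^2\big)\le C(1+\beta)\Phi(\Lambda)\,n\alpha^2=Cc\,\frac\alpha T .$$

For small $c$ this gives the required bound on $E^j$. It also shows that $w^+>0$. As $x+h>0$, the new point is in $\mathcal F^0$. The theorem now follows from Lemma 4.1. ∎

### 4.3 Polynomial convergence of the relaxed algorithm

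**Theorem 4.3** *Let Condition 2.3 hold with any modulus, for instance $\Phi(z)=\sqrt z$. Let $\alpha=c/(nT+\beta\sqrt n)$. Then*

(i) *the first loop of Figure 1 ends after $N=O((nT+\beta\sqrt n)L)$ iterations, and $w_{\min}\ge\rho^2w_{\max}/2$ holds throughout this loop,*

(ii) *the second loop ends after $O(\ln(N+\ln\Lambda_0))$ iterations, and the output is an $\epsilon$-solution in $\mathcal F^0$.*

Proof: (i): Put $\mu=w_{\min}$ at each iterate. Along with the hypothesis of Lemma 4.1, we maintain

$$\|b\|^*_{x,\mu}\le\sqrt n\,\alpha.\tag{11}$$

This holds at the start, where $b=0$. By (11) and Lemma 3.1,

$$\delta=\|h\|_{x,\mu}\le(1+K)\sqrt n\,\alpha\le1/(\beta+2).$$

The new products are given by (7), which does not contain $g(h)$. Hence $\|E^j\|_\infty\le Cn\alpha^2\le c_1\alpha/T$, and the new pair is positive.

By Lemma 4.1(ii), the new value $\mu'$ lies in $[\mu/2,\mu]$. The new residual is $g(h)$, and Lemma 3.2(ii) gives

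$$\|g(h)\|^*_{x+h,\mu'}\le16\beta(1+K)^2n\alpha^2\le\sqrt n\,\alpha .$$

So (11) is preserved, and Lemma 4.1 proves (i).

(ii): Let $\eta_j$ be the value of $\|b\|^*_{x,\mu}$ after $j$ iterations of the second loop. By (11), we have $16(\beta+2)\eta_0\le1/2$ for small $c$.

As $q=0$, Lemma 3.1 gives $\delta\le\eta_j$, and (7) gives $w^+=w(e-\xi^2)$. Thus $w/2\le w^+\le w$, and Lemma 3.2(ii) yields $\eta_{j+1}\le16\beta\eta_j^2$. By induction, $16(\beta+2)\eta_j\le2^{-2^j}$.

Lemma 3.2(iii) applies to all iterations of both loops, so $\Lambda(x,\mu)\le18^{N+j}\Lambda_0$. Now (3) gives

$$\|xf(x)-xs\|\le\mu\,(18^{N+j}\Lambda_0)^{1/2}\,2^{-2^j}.$$

This is at most $\mu/2$ for some $j=O(\ln(N+\ln\Lambda_0))$. When the loop stops, $w/2\le xf(x)\le3w/2$. Hence $f(x)>0$ and $x^Tf(x)\le3\epsilon/4$. ∎

For $\beta=O(\sqrt n)$, the bounds in (i) are the bounds $O(nL)$ and $O(nL^2)$ known for linear mappings [7, 11].

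### 4.4 A faster feasible algorithm

The dependence on $\Lambda$ in Theorem 4.2 can be reduced to its square root without leaving the feasible set. We use a weighted version of the path-following method of [13], with shorter steps.

**Theorem 4.4** *Let Condition 2.3 hold with $\Phi(\Lambda)<\infty$. Put*

$$\bar\delta=\frac{c}{(1+\beta)\sqrt{\Phi(\Lambda)}},\qquad\alpha=\frac{c\,\bar\delta}{\sqrt n},\qquad\bar w^j=(1-\alpha)^jx^0s^0 .$$

*Let $x^{j+1}=x^j+h$, where $h$ solves (6) with $x=x^j$, $s=\bar w^j/x^j$ and $q=0$. Then an $\epsilon$-solution is reached in*

$$O\big((1+\beta)\sqrt{n\Phi(\Lambda)}\,L\big)$$

*iterations. Until then, all segments $[x^j,x^{j+1}]$ are feasible and*

$$|x^jf(x^j)-\bar w^j|\le\bar w^j/2.\tag{12}$$

Proof: Let $\mu_j=\bar w^j_{\min}$. We maintain (12) together with

$$\|f(x^j)-\bar w^j/x^j\|^*_{x^j,\mu_j}\le\bar\delta.\tag{13}$$

Both hold for $j=0$. Assume that they hold at $x=x^j$, drop the index, and suppose that $x^Tf(x)>\epsilon$.

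By (12), $x$ lies in the set in (5) and $\mu\ge\epsilon/(2Kn)$. Lemma 3.1 gives $\|h\|_{x,\mu}\le\bar\delta$. So Lemma 3.2(i) gives $\|x\,g(\theta h)\|\le Cc^2\mu$ for $0\le\theta\le1$. Consequently

$$x\,f(x+\theta h)=(1-\theta)\,xf(x)+\theta\,\bar w(e-\xi)+x\,g(\theta h)\ge\bar w/2-Cc^2\mu e>0,$$

and the segment is feasible.

At $x^+=x+h$ we have $x^+f(x^+)=\bar w(e-\xi^2)+(e+\xi)\,x\,g(h)$. This implies (12) for $j+1$ when $c$ is small. Moreover,

$$f(x^+)-\bar w^{j+1}/x^+=g(h)+\bar w(\alpha e-\xi^2)/x^+ .$$

By Lemma 3.2(ii) and (3), the dual norm of this vector at $(x^+,\mu_{j+1})$ is at most

$$16\beta\bar\delta^2+2K(\sqrt n\,\alpha+\bar\delta^2)\le Cc\,\bar\delta\le\bar\delta .$$

This proves (13) for $j+1$. By (12), an $\epsilon$-solution is reached after $O(L/\alpha)$ iterations. ∎

## 5 Lower bounds for feasible algorithms

We now show that the factors $\Phi(\Lambda)$ and $\sqrt{\Phi(\Lambda)}$ cannot be avoided. In all our examples the algorithm is confined to a thin curved tube.

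Fix $C^\infty$ functions $\sigma,\chi:\mathbb R\to[0,1]$ as follows. The function $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\chi$ equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$.

### 5.1 Two counting lemmas

The first lemma says that the linear part of an affine scaling step never increases a product. Remainders of one sign therefore accumulate.

**Lemma 5.1** *Let $(x,s),(x^+,s^+)\in\mathcal F^0$ be consecutive iterates of the feasible algorithm, for any degree and any step size. If $R=-g_1(h)\ge0$, then*

$$x_1^+(s_1^++R)\le x_1s_1\qquad\text{and}\qquad R\le2s_1 .$$

Proof: The numbers $x_1^+/x_1=1+\xi_1$ and $(s_1^++R)/s_1=1-q_1-\xi_1$ are positive, and their sum is at most $2$. So their product is at most $1$, and each is at most $2$. ∎

The second lemma concerns an *oracle algorithm*. Such an algorithm chooses points $x^1,x^2,\dots,x^N$ adaptively, possibly at random. At each point it is told $f$ and all its derivatives. Given a set of *admissible* points, the run *succeeds* if all its points are admissible and $x^N$ is an $\epsilon$-solution.

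Given an interval $[y_-,y_+]$, a number $D\ge1$ and an integer $p\ge1$, put $\ell=(y_+-y_-)/p$ and $y_j=y_+-j\ell$. For heights $a_0=0$ and $a_1,\dots,a_p\in\{1,\dots,100\}$ define

$$G_a(y)=5D\sum_{j=1}^p(a_j-a_{j-1})\,\sigma\big((y_{j-1}-y)/\ell\big).\tag{14}$$

Then $G_a=0$ for $y\ge y_+$ and $G_a=5Da_p$ for $y\le y_-$. On $[y_{j+1},y_j]$, the value $G_a/(5D)$ is a convex combination of $a_j$ and $a_{j+1}$. For an absolute constant $C_1\ge1$,

$$|G_a^{(i)}|\le C_1D\,\ell^{-i}\qquad(0\le i\le3).\tag{15}$$

**Lemma 5.2** *Let $f_a$ be mappings indexed by the heights, and let $y(x)$ and $\pi(x)$ be functions that do not depend on $a$. Assume that*

(a) *$f_a$ near $x$ depends on $a$ only through $G_a$ near $y(x)$,*

(b) *every admissible $x$ with $y(x)\le y_+$ satisfies $|\pi(x)-G_a(y(x))|\le D$,*

(c) *every admissible $\epsilon$-solution satisfies $y(x)\le y_-$.*

*Then every oracle algorithm that uses at most $p$ points succeeds with probability at most $1/100$ on some $f_a$.*

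Proof: Choose the heights independently and uniformly, and fix the random bits of the algorithm. Call $x^j$ a *leap* if $y(x^j)\le y_j$. By (c), a successful run contains a leap.

If $x^i$ is not a leap, then by (a) the answer at $x^i$ depends only on $a_1,\dots,a_i$. Hence the event that $x^j$ is the first leap is determined by $a_1,\dots,a_{j-1}$, and so is the point $x^j$ on this event.

On this event, some height $a_i$ with $i\ge j$ has coefficient at least $5D/2$ in $G_a(y(x^j))$. Condition on all the other heights. Then $G_a(y(x^j))$ takes $100$ equally likely values, more than $2D$ apart. By (b), at most one of them makes $x^j$ admissible.

Summing over $j$ bounds the probability of success by $1/100$. Averaging over the random bits completes the proof. ∎

### 5.2 Problems in two variables

**Theorem 5.3** *Let $\Phi$ be an unbounded modulus and let $\beta>0$. There is a constant $c>0$ such that, for every sufficiently large $M$, there is a finite family of strongly monotone $C^\infty$ mappings on $\mathbb R^2_+$ with the following properties. Each member satisfies Condition 2.3 and $f(e)=2e$. For $x^0=e$ and $\epsilon=1/4$, its stiffness satisfies $cM\le\Lambda\le M/c$. Moreover:*

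(i) *On one member, the feasible algorithm needs at least $c\,\Phi(M)$ iterations, for every $r\ge0$ and all step sizes that keep the iterates in $\mathcal F^0$.*

(ii) *On the same member, every feasible polygonal path from $x^0$ to an $\epsilon$-solution has at least $c\sqrt{\Phi(M)}$ segments.*

(iii) *Let all feasible points be admissible. Every oracle algorithm that uses at most $c\sqrt{\Phi(M)}$ points succeeds with probability at most $1/100$ on some member.*

*If $\Phi(z)=z^{1/3}$, all members can be chosen to be $\beta$-compatible gradients of strongly convex functions.*

Proof: Here $C$ denotes absolute constants.

*The mappings.* Put $t=x_1+x_2$, $u=x_1-x_2$ and $y=x_2$. Define $h_t,h_u,h_y$ for a vector $h$ in the same way. Let

$$f^0(x)=(t+Mu,\ t-Mu),\qquad Q(h)=h^T\nabla f^0h=h_t^2+Mh_u^2\ge2\|h\|^2 .$$

Let $\lambda=\eta\,\Phi(M)$, where $\eta\le1/2$ is a small positive constant depending on $\beta$. A *profile* of scale $\ell\in[\lambda^{-1/2},1]$ is a $C^\infty$ function $G$ that vanishes for $y\ge1$ and satisfies

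$$|G^{(i)}(y)|\le\lambda\ell^{2-i}\qquad(y\ge0,\ 0\le i\le3).$$

With a profile we associate mappings of two types:

$$\begin{aligned}\text{I}:&\quad f=f^0-\chi(u/U)\,G(y)\,(1,-1),&&U=1;\\ \text{II}:&\quad f=f^0-\nabla\Psi,\quad\Psi=u\,\chi(u/U)\,G(y),&&U=\ell M^{-1/3}.\end{aligned}$$

Type II is used only when $\Phi(z)=z^{1/3}$. In both cases $f(e)=2e$. On the support of $f-f^0$ we have $x\le2e$. Hence, on this support, $\|h\|\le2\|x^{-1}h\|$ and $|h_u|,|h_y|\le3\|x^{-1}h\|$.

*Smoothness for type I.* We have

$$|h^T(\nabla f-\nabla f^0)h|\le C\lambda|h_u|\,\|h\|\le C\eta\,Q(h),$$

because $\Phi(M)\le\sqrt M$. For small $\eta$ this gives

$$Q(h)/2\le h^T\nabla f(x)h\le3Q(h)/2.\tag{16}$$

On the support of $f-f^0$ it follows that $\|h\|^2\le4\min\{1,\mu\}\|h\|_{x,\mu}^2$. Therefore

$$|k^Tf''(x)[h,h]|\le C\lambda|k_u|\,\|h\|^2\le C\lambda|k_u|\,\min\{1,\mu^{-1/2}\}\;\mu\|h\|_{x,\mu}^2 .$$

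Let $\zeta=|k_u|/(3\|x^{-1}k\|)\le1$ and $z=\|k\|_{x,\mu}^2/\|x^{-1}k\|^2$. By (16), $z\ge M\zeta^2/\mu$. The definition of a modulus gives

$$\Phi(z)\ge\Phi(M)\min\{1,\sqrt{z/M}\}\ge\Phi(M)\,\zeta\min\{1,\mu^{-1/2}\}.$$

Hence $\lambda|k_u|\min\{1,\mu^{-1/2}\}\le3\eta\,[k]_{x,\mu}$. So (4) holds with parameter $C\eta$.

*Smoothness for type II.* Regard $\Psi$ as a function of $M^{1/3}u$ and $y$. Its partial derivatives of order $i\le3$ are bounded by $C\eta\,\ell^{3-i}\le C\eta$. With $d(h)=M^{1/3}|h_u|+|h_y|$ we get

$$|\Psi''[h,h]|\le C\eta\,d(h)^2\le C\eta\,Q(h),\qquad|\Psi'''[h,h',k]|\le C\eta\,d(h)\,d(h')\,d(k).$$

The first inequality gives (16). Thus $f$ is the gradient of the strongly convex function $t^2/2+Mu^2/2-\Psi$. On the support of $\Psi$,

$$d(h)^3\le C(Mh_u^2+h_y^2)\|x^{-1}h\|\le C\langle h\rangle_x^3 .$$

So (1) holds with parameter $C\eta$. By Proposition 6.1(ii), so does (4). We now fix $\eta$ so that all these parameters are at most $\beta$.

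*The feasible set.* For both types $\|f-f^0\|_\infty\le C\lambda\ell^2$. If $x$ is feasible and $y\le1$, then

$$M|u|\le t+C\lambda\ell^2\le|u|+2+C\lambda\ell^2 .$$

Since $\lambda\ell^2\ge1$, we get $|u|\le C\lambda\ell^2/M$. For large $M$ this is less than $U/8$. So the cutoff equals $1$ near such a point, while $G$ vanishes for $y\ge1$. Consequently, near every feasible point,

$$f_1=t+Mu-G(y),\qquad f_2=t-Mu+G(y)-V.\tag{17}$$

Here $V=0$ for type I, and $V=uG'(y)$ for type II, where $|V|\le U\lambda\ell\le1/2$. Every feasible point with $y\le1$ therefore satisfies

$$|Mu-G(y)|\le3.\tag{18}$$

A feasible point with $y\ge1$ satisfies $M|u|\le t$. Thus every feasible point with $y\ge1/2$ has $x_1\ge3/8$. At such a point $f_1+f_2\ge5/4$, so $x^Tf(x)\ge15/32$. Hence every $\epsilon$-solution has $y<1/2$.

For $y\ge1$ we have $x^Tf(x)=t^2+Mu^2$. So all points in (5) satisfy $x\le3e$, and (16) gives $\Lambda\le CM$. Evaluating at $x^0$ gives $\Lambda\ge M$.

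*Proof of (i).* Take $\ell=1$, and define $G$ by

$$G(1)=G'(1)=0,\qquad G''(y)=\lambda'\sigma(4-4y),\qquad\lambda'=\lambda/C.$$

For suitable $C$ this is a profile. It is convex, with $G''=\lambda'$ on $[0,3/4]$.

Let $y^j$ be the value of $y$ at the $j$-th iterate, and let $N$ be the first index with $y^N<1/2$. Let $\delta_j$ be the length of the part of $[1/2,3/4]$ that lies between $y^j$ and $y^{j+1}$. Then $\sum_{j<N}\delta_j\ge1/4$. By (17), the quantity $R$ of Lemma 5.1 in step $j$ is

$$R_j=G(y^{j+1})-G(y^j)-G'(y^j)(y^{j+1}-y^j)\ge\lambda'\delta_j^2/2 .$$

Initially $x_1s_1=2$, and $x_1^j\ge3/8$ for $j<N$. The first inequality of Lemma 5.1 gives $\sum_{j\le N-2}R_j\le16/3$ and $s_1^{N-1}\le16/3$. The second gives $R_{N-1}\le32/3$. By the Cauchy–Schwarz inequality,

$$\frac1{16}\le N\sum_{j<N}\delta_j^2\le\frac{32N}{\lambda'} .$$

Thus $N\ge\lambda'/512$.

*Proof of (ii).* Consider a feasible segment on which $y$ runs through a subinterval of $[1/2,3/4]$ of length $\delta$. Apply (18) at its endpoints and midpoint, and take the second difference. The linear term $Mu$ cancels, leaving $\lambda'\delta^2/4\le12$. The path must cover $[1/2,3/4]$, so it has at least $\sqrt{\lambda'}/28$ segments.

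*Proof of (iii).* Use (14) on $[1/2,1]$ with $D=3$ and $p=\lfloor\sqrt{\lambda/(12C_1)}\rfloor$. By (15), each $G_a$ is a profile of scale $\ell=1/(2p)$. By (18), Lemma 5.2 applies with $\pi=Mu$. ∎

Part (iii) does not cover an algorithm that evaluates $f$ at infeasible trial points. Part (ii) does cover it, provided the segments it finally accepts are feasible. On all these problems, the relaxed algorithm needs only $O(\ln\ln M)$ iterations.

### 5.3 Dependence on the dimension

**Theorem 5.4** *Let $\rho\in(0,1/2]$. There are constants $c,M_0>0$ such that, for all $n\ge2$ and $M\ge M_0n^3$, there is a finite family of monotone, $3$-compatible $C^\infty$ mappings on $\mathbb R^n_+$ with $f(e)=2e$ and the following properties. For $x^0=e$ and $\epsilon=n/8$, each member has stiffness $cM\le\Lambda\le M/c$. Moreover:*

(i) *On one member, the feasible algorithm needs at least $c\,nM^{1/3}$ iterations, for every $r\ge0$ and all step sizes that keep the iterates in $\mathcal F^0$.*

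(ii) *Let the points of $\mathcal N(\rho)$ with $x^Ts\le2(x^0)^Ts^0$ be admissible. Every oracle algorithm that uses at most $c\sqrt n\,M^{1/6}$ points succeeds with probability at most $1/100$ on some member.*

Proof: Put $m=n-1$, $\lambda=M^{1/3}$ and $y=(x_2+\dots+x_n)/\sqrt m$. Define $B$ by $B(1)=0$, $B'(1)=1$ and $B''(\tau)=\sigma(\tau-2)$. Then $B(\tau)=\tau-1$ on $[0,2]$, and $B'(\tau)\ge\max\{1,\tau/3\}$.

Let $G$ be a $C^\infty$ function with $G(\sqrt m)=0$, $|G'|\le\sqrt M$ and $|G''|\le\lambda$ on $[0,\infty)$. Set

$$f_1(x)=2+MB(x_1)-G(y),\qquad f_i(x)=x_i+x_i^2\quad(i\ge2).$$

In the following, sums run over $i\ge2$, and $h_y=\sum h_i/\sqrt m$. Let

$$Q(h)=MB'(x_1)h_1^2+\sum(1+2x_i)h_i^2 .$$

Since $|G'h_yh_1|\le Q(h)/2$, inequality (16) holds again. It implies

$$M|h_1|^3+\sum|h_i|^3\le6\langle h\rangle_x^3 .$$

Hölder's inequality gives

$$|h_y|\le\Big(\sum x_ih_i^2\Big)^{1/3}\Big(\sum h_i^2/x_i^2\Big)^{1/6}\le\langle h\rangle_x .$$

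Now

$$k^Tf''(x)[h,h']=MB''h_1h_1'k_1+2\sum h_ih_i'k_i-G''h_yh_y'k_1 .$$

By Hölder's inequality again, this is at most $(12+6^{1/3})\langle h\rangle_x\langle h'\rangle_x\langle k\rangle_x$ in absolute value. So $f$ is $3$-compatible.

At a feasible point with $x^Ts\le4n$ we have $y\le2\sqrt n$, so $|G(y)|\le2\sqrt{Mn}\le M/4$. Then $f_1\ge0$ and $x_1f_1\le4n$ force $1/2\le x_1\le2$. Also $(1+2x_i)x_i^2\le8n$ for $i\ge2$. Hence $\Lambda$ is of order $M$. Every $\epsilon$-solution has $\sum x_i^2\le m/4$, and therefore $y\le\sqrt m/2$.

(i): Take $G'(0)=0$ and $G''(y)=\lambda\chi(y/(2\sqrt m))$. Then $0\le G'\le2\lambda\sqrt m\le\sqrt M$ if $M_0\ge64$.

System (6) with $b=0$ and $q\ge0$ gives $h_i\le0$ for $i\ge2$. It also gives

$$(MB'(x_1)+s_1/x_1)\,h_1=G'(y)h_y-q_1s_1\le0 .$$

So all iterates have $y\le\sqrt m$ and $x_1\le1$. As above, $f_1>0$ implies $x_1\ge1/2$.

In this region $B$ is linear and $G''=\lambda$, so $R=\lambda h_y^2/2$. By Lemma 5.1, the sum of $h_y^2$ over all steps is at most $8/\lambda$. The sum of $|h_y|$ must reach $\sqrt m/2$. This takes at least $\lambda m/32$ steps.

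(ii): At an admissible point, $x_1s_1\le4\rho^{-2}$ and $1/2\le x_1\le2$. Hence

$$|M(x_1-1)-G(y)|\le D:=8\rho^{-2}.$$

Use (14) on $[\sqrt m/2,\sqrt m]$ with $p=\lfloor\sqrt{m\lambda/(4C_1D)}\rfloor$. For large $M_0$, (15) gives the required bounds on $G_a'$ and $G_a''$. Lemma 5.2 applies with $\pi=M(x_1-1)$. ∎

In this theorem $L=\ln16$. Thus (i) matches Theorem 4.2. Part (ii) matches Theorem 4.4, whose iterates are admissible by (12).

The next example shows that even for one fixed mapping the number of steps need not be polynomial in $\ln(1/\epsilon)$.

**Example 5.5** Let $n=2$, with $t$ and $u$ as in Section 5.2. Define $G$ by $G(0)=G'(0)=0$ and $G''(t)=\frac12t^{-1/3}\chi(t)$. Put

$$f(x)=\big(t^2+u-G(t),\ t^2-u+G(t)\big).$$

Since $0\le G'\le\min\{3/4,\sqrt t\}$, we have $h^T\nabla f(x)h\ge th_t^2+h_u^2/2$. Also $|h_t|,|h_u|\le t\|x^{-1}h\|$. Hence $|h_t|\le\langle h\rangle_x$ and $|h_u|\le(2t)^{1/3}\langle h\rangle_x$. From

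$$k^Tf''(x)[h,h']=h_th_t'\,(2k_t-G''(t)k_u)$$

we see that $f$ is $1$-compatible.

A point $x\ge0$ is feasible exactly when $|u-G(t)|\le t^2$, and points with $u=G(t)$, $t>0$, lie in $\mathcal F^0$. Furthermore,

$$x^Tf(x)=t^3+u(u-G)\ge t^3-G^2/4\ge8t^3/9 .$$

Fix a starting point in $\mathcal F^0$ and put $\tau=(2\epsilon)^{1/3}$. For small $\epsilon$, every feasible path to an $\epsilon$-solution crosses the range $\tau\le t\le2\tau$. The second difference argument of Theorem 5.3(ii) shows that one feasible segment covers a length $O(\tau^{7/6})$ of this range.

So every feasible polygonal path to an $\epsilon$-solution has $\Omega(\epsilon^{-1/18})$ segments. The relaxed algorithm with $r>0$ needs $O(\ln(1/\epsilon))$ iterations.

## 6 Smoothness conditions on the mapping $f$

Recall from [18] and [8, Definition 5.1] that $f$ satisfies the scaled Lipschitz condition if

$$\|x\,g(h)\|\le\psi(\tau)\,h^T\nabla f(x)h$$

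whenever $x>0$ and $\|x^{-1}h\|\le\tau<1$. Here $\psi$ is a nondecreasing function.

**Proposition 6.1** *Let $f$ be monotone and of class $C^2$ on the positive orthant.*

(i) *The scaled Lipschitz condition holds if and only if Condition 2.3 holds with $\Phi=1$ and some $\beta$.*

(ii) *If $f$ is $\beta$-compatible, then Condition 2.3 holds with $\Phi(z)=z^{1/3}$ and parameter $3^{3/2}\beta$.*

(iii) *Condition 2.3 holds with $\Phi(z)=\sqrt z$ and some $\beta$ if and only if the mappings $F_\mu(x)=f(x)/\mu-x^{-1}$ are self-concordant uniformly in $\mu>0$. This means that $|k^TF_\mu''(x)[h,h']|\le\beta'\|h\|_{x,\mu}\|h'\|_{x,\mu}\|k\|_{x,\mu}$ for some $\beta'$.*

(iv) *Let $f=\nabla\varphi$, and suppose, as in [6], that $|\varphi'''(x)[h,h,h]|\le\beta\,\varphi''(x)[h,h]\,\|x^{-1}h\|$ for all $x>0$ and $h$. Then Condition 2.3 holds with $\Phi(z)=\sqrt z$ and parameter $\beta$.*

Proof: (i): Letting $\mu\to0$ shows that (4) with $\Phi=1$ is equivalent to

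$$\|x\,f''(x)[h,h]\|\le\beta\,h^T\nabla f(x)h.\tag{19}$$

The scaled Lipschitz condition applied to $\theta h$, with $\theta\to0$, gives (19) with $\beta=2\psi(1/2)$.

Conversely, let (19) hold and let $\|x^{-1}h\|\le\tau<1$. Along the segment from $x$ to $x+h$, the quantity $h^T\nabla fh$ grows by a factor at most $\exp(\beta\tau/(1-\tau))$. Taylor's formula then gives the scaled Lipschitz condition with

$$\psi(\tau)=\frac{\beta\exp(\beta\tau/(1-\tau))}{2(1-\tau)}.$$

(ii): We have $\langle h\rangle_x\le\mu^{1/3}\|h\|_{x,\mu}$. For this modulus also $\langle k\rangle_x\le\mu^{1/3}[k]_{x,\mu}$. Insert these bounds in (1).

(iii): Here $[k]_{x,\mu}=\|k\|_{x,\mu}$. By polarization, (4) is equivalent to the stated trilinear bound for $f/\mu$. The mapping $-x^{-1}$ satisfies that bound with constant $2$.

(iv): The hypothesis gives $|\varphi'''(x)[h,h,h]|\le\beta\mu\|h\|_{x,\mu}^3$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [13, Appendix 1]. This gives (4). ∎

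Theorem 4.3 therefore applies under each of these conditions. For feasible algorithms we obtain the following answer to the question of [8].

**Corollary 6.2**

(i) *Fix a modulus $\Phi$ and $\beta>0$. Consider oracle algorithms that use only feasible points. Such an algorithm can find an $\epsilon$-solution for every mapping satisfying Condition 2.3, with a number of points bounded in terms of $n$, $\rho$ and $L$ alone, if and only if $\Phi$ is bounded. In that case Condition 2.3 implies the scaled Lipschitz condition.*

(ii) *For no $\beta>0$ does $\beta$-compatibility imply Condition 3.2 of [8] with constants depending only on $n$, $\beta$ and $\rho$. This remains true for gradients of strongly convex functions of two variables.*

Proof: If $\Phi$ is bounded, use Theorem 4.4 and Proposition 6.1(i). If it is unbounded, let $M\to\infty$ in Theorem 5.3(iii). This proves (i).

If (ii) were false, [8, Theorem 4.6] would bound the number of iterations in Theorem 5.3(i) independently of $M$. ∎
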